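\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lnk}{\mathcal{L}_{n,k}}
\newcommand{\Lnt}{\mathcal{L}_{n,3}}
\newcommand{\Qnk}{\mathcal{Q}_{n,k}}

\title{Clustering by Fixed Point Iteration is PSPACE-Hard\\
for Three or More Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering method of Felzenszwalb, Klivans and Paul, which
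rounds the semidefinite programming (SDP) relaxation of Max $k$-Cut by
fixed point iteration. We assume that each SDP is solved exactly. For
every fixed $k\ge3$ we construct datasets of $n$ binary vectors, of
dimension polynomial in $n$, on which the method needs
$2^{n^{\Omega(1)}}$ iterations to reach a partition. We also show it is
PSPACE-hard to decide whether the method puts two given points in the
same cluster. In these examples every SDP has a unique solution. With
general non-negative weights, the final partition can have an
arbitrarily small fraction of the optimal weight. The results follow
from a universality theorem. Every rational polytope is similar to a
face of a $k$-way elliptope of polynomial order, on which the rounding
map acts as iterated linear optimization in that polytope.
\end{abstract}

\section{Introduction}

An algorithm based on a semidefinite programming (SDP) relaxation has to
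turn a matrix into a combinatorial solution. For Max Cut and Max $k$-Cut
the classical algorithms of \citet{GW} and \citet{FJ} do this with
random vectors. Their rounding step takes polynomial time and keeps a
constant fraction of the optimal weight in expectation.

\citet{FKP} proposed a deterministic alternative for clustering. The Max
$k$-Cut relaxation optimizes over a convex body called the $k$-way
elliptope. Their method shifts the current solution by a constant, uses
the result as a new objective over the same body, and repeats. The
partition matrices are attractive fixed points of this process, and
every limit point of the process is a fixed point \citep{ILO}. In their
experiments a partition appeared after at most ten iterations, and the
clusterings were better than those from randomized rounding. It is
natural to ask whether the analysis can be strengthened to give a
polynomial bound on the number of iterations, or an approximation
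guarantee.

In this paper we show that neither is possible for any fixed $k\ge3$,
when each SDP is solved exactly. The method can take
$2^{n^{\Omega(1)}}$ iterations to reach a partition, and that partition
is PSPACE-hard to compute. So unless $\mathrm{P}=\mathrm{PSPACE}$, no
other algorithm finds the same clustering in polynomial time. By
comparison, an \emph{optimal} $k$-cut can be found with an NP oracle.
Both lower bounds hold for binary vectors with squared Euclidean
distances as weights, the type of input used in the MNIST experiments of
\citet{FKP}. They do not depend on how ties are broken, because there
are no ties. With general non-negative weights we also show the
approximation ratio of the method is zero.

The difficulty is that the input controls only the starting matrix. The
feasible region and the map are determined by $n$ and $k$. We show this
one map contains the iteration of \citet{ILO} in every rational
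polytope with a short description. For this it is not enough to find the
polytope among the faces of the $k$-way elliptope. The face must have
the right metric, and every point of the face, used as an objective,
must have all of its maximizers in the face again. We obtain such faces
from characters of a finite abelian group. We also attach two partition
matrices to the face, and the iteration jumps to one of them when a
simulated computation ends.

We know of no earlier super-constant lower bound on the number of
iterations needed to reach a partition in the $k$-way elliptope. The
fixed points for $k=2$ are studied in \citet{ILO} and \citet{Lee}. For
general $k$, \citet{BGN} give conditions under which the relaxation is
exact, and \citet{Bhardwaj} shows that recognizing exactness is NP-hard.
The closest results concern other algorithms. Lloyd's algorithm for
$k$-means can take exponentially many steps \citep{Vattani} and can
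solve PSPACE-complete problems \citep{RW}. In those constructions the
number of clusters grows, and the initial centers are chosen by an
adversary. Here three clusters suffice, and the method starts from its
own SDP solution. \citet{Manthey} prove hardness results for local
search in Euclidean clustering, including Max Cut with squared
distances.

We use several known ideas. Our clock is a Klee--Minty cube whose shadow
follows a parabola. Large shadows of such cubes appear in
\citet{Gartner}. \citet{Bach} use a parabolic shadow to slow down the
active-set method for convex maximization, and the identity we use is
the tent map formula for a square \citep[see][]{Yarotsky}. Driving a
symmetric threshold network with a counter is an idea from
\citet{Orponen}. Our encoding of a polytope by sparse equations is in
the spirit of \citet{DO}. The reduction of an invariant SDP to a linear
program goes back to \citet{Schrijver79}, and our uniqueness argument
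is the one behind the simplicial faces of \citet{LP}.

These are worst-case results. The exponent in the lower bound is small,
the dimension of the data grows polynomially with $n$, and the iterates
move by exponentially small amounts until the last step. We make no
claim about $k=2$, data of fixed dimension, or noisy arithmetic.

Section~\ref{sec:method} recalls the method. In
Section~\ref{sec:machine} we simulate a circuit by iterated linear
optimization in a polytope. In Section~\ref{sec:three} we place any
rational polytope, together with its iteration, in a $3$-way elliptope.
Section~\ref{sec:kway} extends this to larger $k$ and gives the
universality theorem. The lower bounds are in Section~\ref{sec:lower}.

\section{Rounding with fixed point iteration}
\label{sec:method}

We write $J$ for the all-ones matrix and
$X\cdot Y=\sum_{i,j}X_{i,j}Y_{i,j}$. Every $\argmax$ denotes the set of
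all maximizers.

\begin{definition}
The \emph{$k$-way elliptope} is the set of symmetric $n\times n$ matrices
\[
\Lnk=\{X \mid X\succeq0,\ X_{i,i}=1,\ X_{i,j}\ge-1/(k-1)\}.
\]
A partition of $\{1,\dots,n\}$ into at most $k$ sets defines a
\emph{$k$-partition matrix}, with entry $1$ for pairs in the same set
and $-1/(k-1)$ for the other pairs. These matrices form the set
$\Qnk\subset\Lnk$.
\end{definition}

Let $M$ be a symmetric matrix of non-negative weights. For a dataset,
$M_{i,j}$ is the squared distance between the $i$th and $j$th points,
which are allowed to coincide. The weight of a partition is the total
weight of the pairs it splits. The method of \citet{FKP} computes
\[
X_0\in\argmax_{X\in\Lnk}\,(-M)\cdot X,\qquad
X_{t+1}\in T'(X_t)=\argmax_{Y\in\Lnk}\,(X_t+A)\cdot Y,
\]
where $A=\frac{2-k}{2(k-1)}J$. The first problem is the Max $k$-Cut
relaxation. If $X$ is close enough to $P\in\Qnk$ then $X+A$ has the sign
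pattern of $P$, so $T'(X)=\{P\}$.

\begin{definition}
An input is \emph{regular} if each of $X_0,X_1,\dots$ is the unique
solution of its SDP and some $X_t$ lies in $\Qnk$. The first such $t$ is
the \emph{number of iterations}, and $X_t$ is the \emph{output}.
\end{definition}

For a polytope $\Delta$, \emph{iterated linear optimization} is
iteration with
\[
T_\Delta(x)=\argmax_{x'\in\Delta}\,x\cdot x'.
\]
Polytopes are always non-empty and given by rational inequalities. They
need not be full-dimensional or contain the origin.

\section{Computing with iterated linear optimization}
\label{sec:machine}

In this section we construct a polytope in which the iteration runs a
clock for exponentially many steps, and the clock drives a circuit.

Let $C\subset\R^{N+1}$ be defined by
\[
0\le z_1\le1,\qquad z_j\le z_{j+1}\le2^j-z_j\quad(1\le j\le N).
\]
The constraints on $z_1,\dots,z_j$ give $0\le z_j\le2^{j-1}$, so the
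interval for $z_{j+1}$ is never empty. We can maximize a linear function
by putting $z_{N+1}$ at an end of its interval, substituting, and
continuing down to $z_1$. Therefore the vertices of $C$ are integer
points.

For an integer $0\le t\le2^N$ define $z(t)$ by
$z_j(t)=\dist(t,2^j\Z)$. This is the point of $C$ determined by
$z_{N+1}=t$ and $z_j=\min(z_{j+1},2^j-z_{j+1})$. Let
$\ell(z)=z_1+\sum_{j=1}^N2^j(z_{j+1}-z_j)$.

\begin{lemma}\label{lem:clock}
The point $z(t)$ is the unique maximizer of $2tz_{N+1}-\ell(z)$ over $C$.
\end{lemma}
\begin{proof}
By telescoping,
\[
t^2-2tz_{N+1}+\ell(z)=(z_{N+1}-t)^2+z_1(1-z_1)
+\sum_{j=1}^N(z_{j+1}-z_j)(2^j-z_j-z_{j+1}).
\]
All terms on the right are non-negative on $C$, and they vanish together
exactly at $z(t)$.
\end{proof}

A \emph{ring circuit} is a set $U$ of gates divided into cyclically
ordered levels, where the number of levels is a multiple of $4$. Each
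gate is the AND or the OR of one or two distinct gates in the preceding
level. The initial state $b(0)\in\{0,1\}^U$ is supported on level $0$.
To obtain $b(t+1)$ we evaluate level $t+1$ on $b(t)$ and set all other
gates to zero. There are two distinguished gates $v_+$ and $v_-$. The
circuit \emph{halts} at the first time $t^*$ when
$b_{v_+}-b_{v_-}\ne0$, and the sign of this number is its \emph{answer}.

\begin{proposition}\label{prop:machine}
Suppose a ring circuit halts at time $t^*\le2^N-3$. In time polynomial
in $|U|$ and $N$ we can construct a polytope $\Delta$, a vertex $x_0$,
and an affine function $e$ with integer coefficients, such that
\[
T_\Delta(x_t)=\{x_{t+1}\}\quad\text{and}\quad e(x_t)=0\qquad(0\le t<t^*),
\]
and $\pm e(x_{t^*})\ge1$, where the sign is the answer of the circuit.
\end{proposition}
\begin{proof}
We work with points $p=(z^0,z^1,z^2,z^3,b)$ of $C^4\times[0,1]^U$. Let
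\[
p(t)=(z(t),z(t+1),z(t+2),z(t+3),b(t)).
\]
For a gate $v$ in level $i$ choose $j(v)\in\{0,1,2,3\}$ with
$j(v)\equiv1-i\pmod4$. Let $\theta_v=3/2$ for an AND of two gates and
$\theta_v=1/2$ otherwise. With $W=|U|$ define
\begin{align*}
H(p)&=\sum_{\text{wires }\{v,v'\}}b_vb_{v'}
+\sum_{v\in U}\Bigl(\frac W2b_v^2-\theta_vb_v-2Wb_vz_2^{j(v)}\Bigr)
+5W^3\sum_j\|z^j\|^2,\\
f(p)&=H(p)+\Lambda\sum_j\bigl((z^j_{N+1}+1)^2-\ell(z^j)\bigr),
\qquad \Lambda=13(N+1)4^NW^3.
\end{align*}
Each gate has at most $W-1$ neighbors, so the terms quadratic in $b$ add
up to at least $\|b\|^2/2$. Since $2Wb_vz\le b_v^2/4+4W^2z^2$, the
Hessians of $H$ and $f$ are positive definite.

We claim that for $t<t^*$ the unique maximizer of
$p\mapsto\nabla f(p(t))\cdot p$ is $p(t+1)$. The problem separates over
the clocks and the gates. For clock $j$ the objective is
$\Lambda(2(t+j+1)z_{N+1}-\ell(z))$ plus a contribution from $H$. By
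Lemma~\ref{lem:clock} and integrality, the first part prefers $z(t+j+1)$
to every other vertex by at least $\Lambda$. The second part has
coefficients of absolute value at most $12W^32^N$, so it varies by less
than $\Lambda$ over $C$. Thus each clock advances by one.

For a gate $v$ in level $i$ the coefficient of $b_v$ is
\[
\sum_{v'\text{ adjacent to }v}b_{v'}(t)+Wb_v(t)-\theta_v
-2W\dist(t+1-i,4\Z).
\]
This is negative unless $i\equiv t+1\pmod 4$. In that case $b(t)$
vanishes on levels $i$ and $i+1$, so the coefficient is the number of
true inputs of $v$ minus $\theta_v$. It is positive if $b_v(t+1)=1$ and
negative otherwise. This proves the claim.

The Hessian of $f$ can be written as $R^TR$ for a rectangular rational
matrix $R$, in polynomial time. To see this take an $LDL^T$
factorization, write each diagonal entry $\alpha/\beta$ as
$\alpha\beta/\beta^2$, and expand $\alpha\beta$ in binary. Each power of
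two is a sum of at most two squares. Let $p^\circ$ be the unconstrained
minimizer of $f$ and use the injective change of variables
$x=R(p-p^\circ)$. Then $x\cdot x'=\nabla f(p)\cdot(p'-p^\circ)$. We take
$\Delta$ to be the image of $C^4\times[0,1]^U$ and $x_t$ to be the image
of $p(t)$. Finally, we express $b_{v_+}-b_{v_-}$ in terms of $x$ and
clear denominators to obtain $e$.
\end{proof}

\section{Polytopes in the $3$-way elliptope}
\label{sec:three}

Throughout this section $\Delta=\{x\in\R^m\mid Bx\le c\}$ is a polytope
and $e$ is an affine function, both with integer data. By adding
coordinates that are constrained to be zero we may assume $m$ is a power
of two. By repeating inequalities we may index them by $\eta\in\Z_2^h$.

We represent each point of $\Delta$ by a matrix whose non-zero
eigenvalues are nearly equal, and store the point in the small
differences between them. Used as an objective, such a matrix penalizes
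any weight placed outside its range. Within its range, the constraints
$X_{i,j}\ge-1/2$ force the eigenvalues to describe a point of $\Delta$.
The main estimate shows that the penalty is larger than anything that
can be gained by leaving the range.

\subsection{Registers}

A \emph{register} is a named linear function of
$(s,\xi)\in\R\times\R^m$. We will eventually take $\xi=\tau sx$, where
$\tau$ is a very small constant.

Consider a program with inputs $\tau s,\xi_1,\dots,\xi_m$ and
instructions of the form $r=\pm r'\pm r''$. By repeated doubling, a
program of polynomial length computes
\[
\hat e=e(0)\tau s+e(\xi)-e(0)\qquad\text{and}\qquad
r_\lambda=\sum_{\eta}\lambda(\eta)(c_\eta\tau s-B_\eta\cdot\xi)
\]
for all characters $\lambda$ of $\Z_2^h$. Index the coordinates of $\xi$
by binary vectors. We make one copy of the program for each of the
$2m^2$ substitutions $\xi_i\mapsto\pm(-1)^{i\cdot i'}\xi_{i+i''}$, where
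the sign is common to all $i$. The \emph{work registers} are
$\xi_1,\dots,\xi_m$ and the results of all instructions in all copies.
Then
\begin{equation}\label{eq:work}
\sum_{\text{work }r}r(s,\xi)\,r(s',\xi')
=\kappa_1\,\xi\cdot\xi'+\kappa_2\tau^2ss'
\end{equation}
for some $\kappa_1\ge1$ and $\kappa_2\ge0$. Indeed, summing over the
sign removes the terms that mix $s$ and $\xi$. Summing over $i'$ removes
the terms $\xi_i\xi'_j$ with $i\ne j$, and summing over $i''$ makes the
remaining coefficients equal.

We use Hoffman's error bound \citep[see][Theorem~10.5]{Schrijver86}.
There is a number $H_B$ of polynomial bit length with the following
property. If $B\xi\le c'$ is solvable and $\xi'$ violates each
inequality by at most $\epsilon$, then some solution is within
$H_B\epsilon$ of $\xi'$.

Choose a power of two $L$, polynomial in the size of the input, that is
at least $2^h$ and at least the number of work registers. We also
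require $H_B\le2^L$ and $\|x\|\le2^L$ on $\Delta$. Asymptotic notation
in this section refers to $L\to\infty$ with absolute constants, and we
take $L$ larger than a suitable absolute constant. Each work register
has coefficients at most $2^L$ as a function of $(\tau s,\xi)$. Set
\[
\tau=2^{-L^2}.
\]
The \emph{scale registers} are $2^{-j}s$ for $3\log_2L\le j\le L^2$. The
first is $r_0=s/L^3$ and the last is $\tau s$. The \emph{register
equations} are $L^3r_0-s=0$, the equations $2r-r'=0$ for consecutive
scale registers, and the equations $r\mp r'\mp r''=0$ for the
instructions.

Let $V$ be a set of $d=10L^5$ \emph{variables}, divided into ten
cyclically ordered blocks of equal size. Each register $r$ owns two
\emph{classes} of variables, $r^+$ and $r^-$, in block $1$. The classes
are disjoint and have size $L^2$, except that $r_0^+$ and $r_0^-$ have
size $2L^3+L^2$. This uses $O(L^4)$ variables. All other variables form
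the \emph{ground class}.

Let $y(s,\xi)\in\R^V$ be equal to $s$ on the ground class and to
$s\pm r(s,\xi)/2$ on $r^\pm$. Its mean on every block is $s$. By
\eqref{eq:work},
\begin{equation}\label{eq:metric}
y(s,\xi)\cdot y(s',\xi')
=dss'+\frac12\sum_r|r^+|\,r(s,\xi)\,r(s',\xi')
=d(1+\omega)ss'+\kappa\,\xi\cdot\xi',
\end{equation}
where $\omega$ and $\kappa$ are positive rationals with
$\omega=O(L^{-8})$ and $\kappa\le2^{O(L)}$.

Choose $\theta\in[1,2)$ so that $\omega-\theta\tau$ is an integer
multiple of $\tau$, and define
\[
w_\pm(s,\xi)=(1+\omega-\theta\tau)s\pm3\hat e.
\]
By binary expansion, $w_\pm$ equals $s-\tau s\pm3\hat e$ plus a sum of
distinct scale registers.

\subsection{Layers}

A \emph{form} is a signed sum of distinct variables. We write an integer
combination of $s$ and the registers as a form in the following way.
Each copy of $s$ becomes a ground variable, and each copy of $r$ becomes
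a variable of $r^+$ minus a variable of $r^-$. All of these variables
are taken from block $1$. At $y(s,\xi)$ the form has the value of the
combination.

There are thirteen \emph{layers}, named $1,\dots,10,0,+,-$. Layer $j$
has an \emph{inactive set} $I_j$, which is a union of five blocks, and a
list of forms that together use each variable outside $I_j$ exactly
once. For $1\le j\le10$ let $I_j$ consist of blocks $j+1,\dots,j+5$. Let
$I_0,I_+,I_-$ be three further unions, all different, that avoid block
$1$. The forms are as follows.

\begin{itemize}
\item Layer $1$ contains twice the left side of each register equation.
For each register $r$ it also contains a form that adds two variables of
$r^+$ and two of $r^-$ and subtracts four ground variables.

\item On each class choose a spanning tree with degrees at most $3$ and
diameter $O(\log L)$, whose edges lie within a block or join consecutive
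blocks. For the ground class we use a binary tree in each block, and
join the root in block $i+1$ to a leaf in block $i$ for $i<10$. Each
edge $\{v,v'\}$ gives a form $y_v-y_{v'}$ in one of the layers
$2,\dots,10$. Both ends of an edge are active in at least three of these
layers. Working down from the root, each edge meets at most two earlier
edges, so we can put adjacent edges in different layers.

\item Layer $0$ contains the forms $2r_\lambda$.

\item Layer $\pm$ contains the two forms $w_\pm$ and $-w_\pm$.
\end{itemize}

The classes are large enough for these choices. In each layer every
class has an even number of unused active variables. We pair them within
their classes and add a form $y_v-y_{v'}$ for each pair.

We call a form \emph{free} unless it is one of the forms $2r_\lambda$,
$w_\pm$ or $-w_\pm$. Every free form vanishes at $y(s,\xi)$.

\subsection{Characters}

Choose $\nu$ with $d^5\le3^\nu<3d^5$ and let
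\[
K=\Z_2\times\Z_3\times\Z_2^h\times\Z_3^\nu,\qquad G=K^{14},\qquad
n=|G|\le d^{84}.
\]
The group $G$ has one factor for each layer and one extra factor. Let
$\sigma$ and $\pi$ be non-trivial characters of the first and second
components of $K$. Characters of a component are regarded as characters
of $K$.

Each form $f$ has a \emph{label} $\phi_f$, which is a character of $K$.
The labels of $2r_\lambda$, $w_\pm$ and $-w_\pm$ are $\lambda$, $\pi$
and $1$ respectively. The free forms receive \emph{free labels}, chosen
below. In the extra factor there is one free label for each variable and
one for each of the symbols $+$ and $-$.

For $v\in V$ we define a character $\chi_v$ of $G$. On the extra factor
it is the label of $v$. On the factor of layer $j$ it is
\[
\begin{cases}
\sigma&\text{if }v\in I_j,\\
\phi_f&\text{if $v$ has a plus sign in the form $f$ of layer $j$},\\
\sigma\phi_f&\text{if $v$ has a minus sign in the form $f$ of layer $j$}.
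\end{cases}
\]
We also define characters $\psi_+$ and $\psi_-$ of order $3$. The
character $\psi_\pm$ is trivial on layer $\pm$, equals $\pi$ on the
other twelve layers, and equals the square of the label of $\pm$ on the
extra factor.

An element $g\in G$ is a \emph{test} for layer $j$ if it vanishes
outside that factor and $\sigma(g_j)=-1$. For such $g$ and any
$y\in\R^V$,
\begin{equation}\label{eq:test}
\sum_vy_v\bigl(\re\chi_v(g)+\tfrac12\bigr)
=\beta_j(y)+\sum_{f\text{ in layer }j}f(y)\re\phi_f(g_j),
\end{equation}
where $\beta_j(y)=\frac12\sum_{v\in V}y_v-\sum_{v\in I_j}y_v$. The next
lemma lets us ignore all elements that are not tests.

\begin{lemma}\label{lem:labels}
The free labels can be chosen in polynomial time so that the following
hold.
\begin{itemize}
\item[(a)] In each factor, the restrictions to $\Z_3^\nu$ of any four
free labels are linearly independent over $\mathbb F_3$.
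\item[(b)] If $g$ is not a test then $\sum_v\re\chi_v(g)\ge-0.45d$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose the labels uniformly, $200$-wise independently within each
factor, and independently for different factors. Part (a) excludes
$O(d^4)$ relations, each of probability $3^{-\nu}\le d^{-5}$.

Let $V_j$ be the set of variables that lie in a free form with two
variables in layer $j$. It contains all but $O(L^3)$ of the variables
outside $I_j$. For the extra factor let $V_j=V$. Fix $g$ with
$g_j\ne0$ and a set $S\subseteq V_j$, and condition on the labels in the
other factors. Grouped by labels, $\sum_{v\in S}\re\chi_v(g)$ is a sum
of at most $d$ terms that are $200$-wise independent, bounded by $2$,
and of mean zero. Its $200$th moment is $O(d^{100})$. So its absolute
value is at most $d/100$, except with probability $O(d^{-100})$.

Suppose $g\ne0$ is not a test. There are three cases. If $g$ is non-zero
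in the extra factor we use $S=V$. If $g$ is non-zero in two layers $j$
and $j'$ we use $S=V_j$ and $S=V_{j'}\cap I_j$. These sets miss at most
$|I_j\cap I_{j'}|+O(L^3)\le0.4d+O(L^3)$ variables. Otherwise $g$ is
supported in one layer $j$ and $\sigma(g_j)=1$. Then we use $S=V_j$ and
note that $\chi_v(g)=1$ on $I_j$. A union bound over $G$ shows that (a)
and (b) hold with probability $1-o(1)$.

The labels can be generated from the values of random polynomials of
degree less than $200$, over one field of characteristic $2$ and one of
characteristic $3$, both of size $d^{O(1)}$ \citep[see][]{ABI}. The
sample space then has polynomial size. We enumerate it and check (a) and
(b) directly.
\end{proof}

Let $\Gamma$ consist of the characters $\chi_v,\psi_+,\psi_-$ and their
conjugates. Applying (a) to the extra factor shows that these are $2d+4$
distinct non-trivial characters. It also shows that
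\begin{equation}\label{eq:sidon}
\text{for }\chi,\chi'\in\Gamma,\text{ a product }\chi\chi'\ne1
\text{ determines the unordered pair }\{\chi,\chi'\}.
\end{equation}
Indeed, over $\mathbb F_3$ a non-zero sum of two signed basis vectors
determines its two terms.

\subsection{A polyhedral face}

We index rows and columns by $G$. A matrix is \emph{invariant} if its
$(g,g')$ entry depends only on $g-g'$, and we identify it with a
function on $G$. An invariant matrix is positive semidefinite with unit
diagonal exactly when this function is a convex combination of
characters. Since $G$ has exponent $6$, the function $2\re\chi$ takes
integer values for every character $\chi$.

For $p=(s,\xi,a_+,a_-)$ let
\[
X(p)=\sum_{v\in V}y_v(s,\xi)\re\chi_v+a_+\re\psi_++a_-\re\psi_-.
\]
This linear map is injective. The matrices $P^\pm=\re\psi_\pm$ are
$3$-partition matrices. Let $g$ be a test for layer $j$, and let $\eta$
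be the component of $g_j$ in $\Z_2^h$. We have $\beta_j(y(s,\xi))=0$.
Therefore \eqref{eq:test} gives the following values of
$X(p)(g)+\frac12(ds+a_++a_-)$.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\text{layer}&\pi(g_j)\ne1&\pi(g_j)=1\\ \hline
1,\dots,10&0&\frac32(a_++a_-)\\
0&2^{h+1}(c_\eta\tau s-B_\eta\cdot\xi)
 &2^{h+1}(c_\eta\tau s-B_\eta\cdot\xi)+\frac32(a_++a_-)\\
\pm&\frac32(a_\pm-w_\pm)&\frac32(a_++a_-)
\end{array}
\end{equation}
Let $F$ be the set of points $p$ with
\begin{equation}\label{eq:F}
s\ge0,\qquad B\xi\le\tau sc,\qquad a_\pm\ge w_\pm(s,\xi),\qquad
ds+a_++a_-=1.
\end{equation}
If $a_+=w_+$ and $a_-=w_-$, the last equation forces $s$ to equal
\[
u=\frac1{d+2(1+\omega-\theta\tau)}.
\]
For $x\in\R^m$ define
\[
p_x=\bigl(u,\ u\tau x,\ w_+(u,u\tau x),\ w_-(u,u\tau x)\bigr),\qquad
\Phi(x)=X(p_x).
\]
Let $p^+=(0,0,1,0)$ and $p^-=(0,0,0,1)$, so that $X(p^\pm)=P^\pm$. Every
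$p\in F$ has $\xi=\tau sx$ for some $x\in\Delta$, and then
\[
p=\frac su\,p_x+(a_+-w_+)\,p^++(a_--w_-)\,p^-.
\]
The coefficients are non-negative, and they add up to $1$ by the last
equation in \eqref{eq:F}. So $F$ is the convex hull of $p^+$, $p^-$ and
the points $p_x$ with $x\in\Delta$.

\begin{lemma}\label{lem:feasible}
We have $X(F)\subseteq\Lnt$.
\end{lemma}
\begin{proof}
It is enough to consider $\Phi(x)$ with $x\in\Delta$. At $(u,u\tau x)$
every register has absolute value at most $u/L^3$, and
$w_\pm=(1+o(1))u$. Thus $\Phi(x)$ is a convex combination of characters.
At a test its value is at least $-1/2$ by \eqref{eq:table}. Elsewhere
Lemma~\ref{lem:labels}(b) shows its value is at least
$-0.45du-o(1)>-1/2$.
\end{proof}

Now let $Y\in\Lnt$ be invariant. We can write
\begin{equation}\label{eq:Y}
Y=\sum_vy'_v\re\chi_v+a'_+\re\psi_++a'_-\re\psi_-+Y_{\rm out},
\end{equation}
where the coefficients are non-negative and $Y_{\rm out}$ is a
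non-negative combination of characters outside $\Gamma$, with total
weight $\delta$. The next lemma bounds the distance from $Y$ to $X(F)$
in terms of $\delta$. Part (b) is a much sharper bound in the one
direction that matters for the objective. Let $\mu=(1+\omega)u$.

\begin{lemma}\label{lem:stable}
There are points $p'=(s',\xi',a'_+,a'_-)$ and $p''\in F$ such that
\begin{itemize}
\item[(a)] $\|y'-y(s',\xi')\|_1+\|p'-p''\|\le2^{O(L)}\delta$, and
\item[(b)] for all $x\in\Delta$,
\[
\bigl(y(u,u\tau x)-\mu\one\bigr)\cdot\bigl(y'-y(s',\xi')\bigr)
=O\Bigl(\frac{u\delta\log L}{L}\Bigr).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Fix $1\le j\le10$ and consider the tests with $g_j=(1,1,0,\zeta)$, where
$\zeta\in\Z_3^\nu$. At these tests $\re\psi_\pm=-1/2$, so
\eqref{eq:test} gives
\[
0\le Y(g)+\tfrac12=\beta_j(y')+\sum_ff(y')\re\phi_f(g_j)+O(\delta).
\]
By Lemma~\ref{lem:labels}(a), the labels and their conjugates restrict
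to distinct non-trivial characters of $\Z_3^\nu$. The mean of this
non-negative function of $\zeta$ is therefore $\beta_j(y')+O(\delta)$.
Each variable is inactive in five of these ten layers, so
$\sum_{j=1}^{10}\beta_j=0$. It follows that each of the ten means is
$O(\delta)$. The Fourier coefficients of a non-negative function are
bounded by its mean. The coefficient at $\phi_f$ has modulus
$|f(y')|/2+O(\delta)$, so
\[
f(y')=O(\delta)\qquad\text{for every form in layers }1,\dots,10.
\]

Let $\rho=\delta\log L$. By the tree forms, the values of $y'$ within a
class differ by $O(\rho)$. Let $s'\ge0$ be the mean of $y'$ on the
ground class. For a register $r$ let $\bar r$ be the mean on $r^+$ minus
the mean on $r^-$. Define $\xi'_i=\bar\xi_i$ and
$\epsilon_r=\bar r-r(s',\xi')$.

We now use layer $1$. It shows that the means on $r^+$ and $r^-$ add up
to $2s'+O(\rho)$. The form $2L^3r_0-2s$ uses all but $L^2$ variables of
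each of $r_0^+$ and $r_0^-$, so $2L^3\bar r_0-2s'=O(L^2\rho)$. The other
register equations have boundedly many terms, so the numbers $\bar r$
satisfy them up to $O(\rho)$. Errors are halved along the scale
registers and at most doubled by an instruction. Hence
\begin{equation}\label{eq:errors}
|\epsilon_r|\le
\begin{cases}
O(\rho/L)&\text{for }r=r_0,\\
O(\rho)&\text{for the other scale registers},\\
2^{O(L)}\rho&\text{for the work registers}.
\end{cases}
\end{equation}
This gives $\|y'-y(s',\xi')\|_1\le2^{O(L)}\delta$.

The first vector in (b) is constant on each class. The ground class
contributes zero, by the choice of $s'$. The two classes of a register
$r$ contribute
\[
|r^+|\Bigl(O(\omega u\rho)+\tfrac12\,r(u,u\tau x)\,\epsilon_r\Bigr).
\]
The first terms add up to $O(u\rho/L^4)$. To bound the second terms,
note that $|r^+|\,|r(u,u\tau x)|$ is $O(u)$ for $r=r_0$. Its sum over
the other scale registers is $O(u/L)$, and its sum over the work
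registers is at most $2^{O(L)}\tau u$. By \eqref{eq:errors} the total is
$O(u\rho/L)$, which proves (b).

It remains to find $p''$. The entries of $Y$ and $X(p')$ differ by at
most $2^{O(L)}\delta$. By \eqref{eq:table}, the point $p'$ satisfies
\eqref{eq:F} up to $2^{O(L)}\delta$. The system $B\xi\le\tau s'c$ is
solvable because $s'\ge0$, so Hoffman's bound lets us move $\xi'$ to a
nearby solution. Next we increase $a'_\pm$ until $a'_\pm\ge w_\pm$ and
$ds'+a'_++a'_-\ge1$. Finally we divide the point by $ds'+a'_++a'_-$. The
result lies in $F$, where all coordinates are bounded by $1$. Each of
the three steps moves the point by at most $2^{O(L)}\delta$.
\end{proof}

Averaging a matrix $Y\in\Lnt$ over all translations of $G$ gives an
invariant matrix $\bar Y\in\Lnt$. This does not change its inner product
with any invariant matrix. We define $\delta(Y)$ to be the weight of
$\bar Y$ outside $\Gamma$. Let $\Pi=\sum_{\chi\in\Gamma}\chi$, which is
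an integer matrix. Orthogonality of characters gives
$\Pi\cdot Y=n^2(1-\delta(Y))$.

\begin{proposition}\label{prop:face}
A matrix $Y\in\Lnt$ has $\delta(Y)=0$ if and only if $Y\in X(F)$. Thus
$X(F)$ is the face of $\Lnt$ exposed by $\Pi$.
\end{proposition}
\begin{proof}
Clearly $\delta=0$ on $X(F)$. Suppose $\delta(Y)=0$. For a character
$\chi\notin\Gamma$, viewed as a vector, we have
$\chi^*Y\chi=\chi^*\bar Y\chi=0$. Since $Y\succeq0$ this gives
$Y\chi=0$. Therefore
\[
Y_{g,g'}=\sum_{\chi,\chi'\in\Gamma}Q_{\chi,\chi'}\,\chi(g)\chi'(g')
\]
for a complex symmetric matrix $Q$. The diagonal of $Y$ is constant, so
\eqref{eq:sidon} gives $Q_{\chi,\chi'}=0$ whenever $\chi\chi'\ne1$. This
means $Y$ is invariant, and Lemma~\ref{lem:stable}(a) shows
$Y\in X(F)$.
\end{proof}

By \eqref{eq:table}, we obtain $\Phi(\Delta)$ from $X(F)$ by requiring
two entries to equal $-1/2$. So $\Phi(\Delta)$ is also an exposed face
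of $\Lnt$. Note that $J\cdot Y=0$ on $X(F)$, because the trivial
character is not in $\Gamma$.

\subsection{Iteration on the face}

\begin{proposition}\label{prop:step}
Let $x\in\Delta$. If $e(x)=0$ then $T'(\Phi(x))=\Phi(T_\Delta(x))$. If
$\pm e(x)\ge1$ then $T'(\Phi(x))=\{P^\pm\}$.
\end{proposition}
\begin{proof}
Define the linear function
\[
\Theta(s,\xi,a_+,a_-)
=\kappa\,x\cdot\xi+(3e(x)-\theta)\,a_++(-3e(x)-\theta)\,a_-.
\]
Its coefficients are at most $2^{O(L)}$ in absolute value. Let $y$ and
$w_\pm$ be evaluated at $(u,u\tau x)$. Take $Y\in\Lnt$, write $\bar Y$
as in \eqref{eq:Y}, and apply Lemma~\ref{lem:stable}. Since $A=-J/4$ and
$Y\succeq0$ we have $A\cdot Y\le0$. Therefore
\begin{align*}
\frac2{n^2}(\Phi(x)+A)\cdot Y
&\le y\cdot y'+w_+a'_++w_-a'_-\\
&=\mu(1-\delta)+(y-\mu\one)\cdot y'+(w_+-\mu)a'_++(w_--\mu)a'_-.
\end{align*}
Equation \eqref{eq:metric} gives
$(y-\mu\one)\cdot y(s',\xi')=\kappa u\tau\,x\cdot\xi'$, and by
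definition $w_\pm-\mu=u\tau(\pm3e(x)-\theta)$. Using parts (b) and (a)
of Lemma~\ref{lem:stable} in turn,
\begin{align*}
\frac2{n^2}(\Phi(x)+A)\cdot Y
&\le\mu(1-\delta)+u\tau\,\Theta(p')+O(u\delta\log L/L)\\
&\le\mu+u\tau\,\Theta(p'')-u\delta/2.
\end{align*}
For $Y=X(p)$ with $p\in F$, the same computation gives exactly
$\mu+u\tau\,\Theta(p)$. So every maximizer has $\delta=0$, and
Proposition~\ref{prop:face} gives
\[
T'(\Phi(x))=X\Bigl(\argmax_{p\in F}\Theta(p)\Bigr).
\]

It remains to compare $p^+$, $p^-$ and the points $p_{x'}$ with
$x'\in\Delta$. We have $du=1-o(1)$ and
$\kappa u\tau|x\cdot x'|=o(1)$. If $e(x)=0$ then
\[
\Theta(p^\pm)=-\theta\le-1,\qquad
\Theta(p_{x'})=\kappa u\tau\,x\cdot x'-\theta(1-du)=o(1).
\]
So the maximizers are the points $p_{x'}$ with $x'\in T_\Delta(x)$. If
$e(x)\ge1$ then $\Theta(p^+)>1$ and $\Theta(p^-)<0$. The last two
coordinates of $p_{x'}$ are positive and $o(1)$, so
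$\Theta(p_{x'})\le o(1)\,\Theta(p^+)$. Thus $p^+$ is the only maximizer.
The case $e(x)\le-1$ is symmetric.
\end{proof}

Next we choose data that start the iteration at a prescribed vertex.

\begin{proposition}\label{prop:data}
Given a vertex $x_0$ of $\Delta$, we can construct in polynomial time
$n$ binary vectors for which $\Phi(x_0)$ is the unique solution of the
Max $3$-Cut relaxation.
\end{proposition}
\begin{proof}
Let $E$ be the $0/1$ matrix that marks the entries of $\Phi(x_0)$ equal
to $-1/2$, and let $M'=E-\Pi$. The matrix $\Phi(x_0)$ minimizes both
$E\cdot Y$ and $-\Pi\cdot Y$ over $\Lnt$. So any minimizer of
$M'\cdot Y$ lies in $X(F)$ and equals $-1/2$ at all marked entries. By
\eqref{eq:table} it has the form $\Phi(x)$, where every inequality that
is tight at $x_0$ is tight at $x$. Since $x_0$ is a vertex, $x=x_0$.

Let $q=2\max|M'_{g,g'}|$. For each pair of distinct elements $\{g,g'\}$
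create $q-M'_{g,g'}$ coordinates in which the vectors of $g$ and $g'$
are $1$ and all other vectors are $0$. By invariance all vectors have
the same number $D\ge q$ of ones. Their squared distances are
$2D-2q+2M'_{g,g'}$. Thus $M$ equals $2M'+2(D-q)J$ up to a diagonal
matrix. Since $\Phi(x_0)$ also minimizes $J\cdot Y$, it is the unique
minimizer of $M\cdot Y$.
\end{proof}

\section{Universality of the $k$-way elliptope}
\label{sec:kway}

To pass from $3$ to $k$ we add $k-3$ large groups of points, each of
which occupies one cluster. It is convenient to use the coordinates
$Z=((k-1)X+J)/k$. In these coordinates $\Lnk$ becomes
\[
\mathcal Z_{n,k}=\{Z\mid Z\succeq J/k,\ Z_{i,i}=1,\ Z_{i,j}\ge0\},
\]
and $X+A$ is a positive multiple of $Z-J/2$. By the Schur complement,
$Z\succeq J/k$ exactly when $Z$ is the Gram matrix of vectors $z_i$ for
which some $z_0$ has $\|z_0\|^2=k$ and $z_0\cdot z_i=1$ for all $i$.

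Add $k-3$ groups of $D$ new points to $n$ old points, and let
$\tilde n=n+(k-3)D$. The \emph{lift} of $Z\in\mathcal Z_{n,3}$ is the
block diagonal matrix $Z\oplus J\oplus\dots\oplus J$. It lies in
$\mathcal Z_{\tilde n,k}$, as we see by adding to $z_0$ one new
orthonormal vector for each group. We call the entries outside the
diagonal blocks \emph{cross entries}.

\begin{lemma}\label{lem:lift}
Let $\tilde C$ be a symmetric matrix of order $\tilde n$ that is
non-negative within each new group and at most $-1/2$ at every cross
entry. Let $C$ be its old block. Suppose $D>2\sum_{i,j}|C_{i,j}|$, and
every maximizer of $C\cdot Z$ over $\mathcal Z_{n,3}$ has
$J\cdot Z=n^2/3$. Then the lifts of these maximizers are exactly the
maximizers of $\tilde C\cdot\tilde Z$ over $\mathcal Z_{\tilde n,k}$.
\end{lemma}
\begin{proof}
Let $\tilde Z\in\mathcal Z_{\tilde n,k}$ have old block $Z$, and let
$\Sigma$ be the sum of its cross entries. Choose a set $S$ with one
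point from each new group. For each old point $i$ let
$\epsilon_i=\sum_{j\in S}\tilde Z_{i,j}$, and let $\epsilon_0$ be the
sum of the off-diagonal entries in $S\times S$. By averaging we can
choose $S$ so that $\epsilon=\epsilon_0+\sum_i\epsilon_i$ is at most
$\Sigma/D$.

We claim that some $Z^\circ\in\mathcal Z_{n,3}$ is within $\epsilon$ of
$Z$ in every entry. This is trivial if $\epsilon\ge1$. Otherwise
consider $z'=z_0-\sum_{j\in S}z_j$. It satisfies
$\|z'\|^2=3+\epsilon_0$ and $z'\cdot z_i=1-\epsilon_i$. Projecting onto
$z'$ gives $Z\succeq R$, where
\[
R_{i,j}=\frac{(1-\epsilon_i)(1-\epsilon_j)}{3+\epsilon_0}
\in\Bigl[\frac{1-2\epsilon}3,\ \frac13\Bigr].
\]
The matrix $(1-\epsilon)(Z-R)+J/3$ dominates $J/3$ in the semidefinite
order. Its $(i,j)$ entry lies between $(1-\epsilon)Z_{i,j}$ and
$(1-\epsilon)Z_{i,j}+\epsilon$. Raising its diagonal to $1$ gives
$Z^\circ$.

It follows that $\tilde C\cdot\tilde Z$ is at most the value of a lifted
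maximizer plus
\[
\frac\Sigma D\sum_{i,j}|C_{i,j}|-\frac\Sigma2.
\]
If $\tilde Z$ is a maximizer we must have $\Sigma=0$. Then $Z$ lies in
$\mathcal Z_{n,3}$ and maximizes $C\cdot Z$. Let $q$ be the vector equal
to $3/n$ on the old points and $1/D$ on the new points. We have
$q^T\tilde Zq\ge(q\cdot\one)^2/k=k$. The left side equals $3$ plus the
sum of the average entries of the $k-3$ new blocks. So all of those
entries are $1$.
\end{proof}

We can now state the main structural result.

\begin{theorem}\label{thm:universal}
Fix $k\ge3$. Given a rational polytope $\Delta$, a vertex $x_0$, and an
affine function $e$ with integer coefficients, we can construct in
polynomial time a dataset of $n$ binary vectors, an injective rational
affine map $\Phi:\Delta\to\Lnk$, and matrices $P^+,P^-\in\Qnk$ with the
following properties.
\begin{itemize}
\item[(a)] $\Phi(\Delta)$ is a face of $\Lnk$ that contains no
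$k$-partition matrix.
\item[(b)] $\Phi(x_0)$ is the unique solution of the Max $k$-Cut
relaxation for the dataset.
\item[(c)] If $e(x)=0$ then $T'(\Phi(x))=\Phi(T_\Delta(x))$.
\item[(d)] If $\pm e(x)\ge1$ then $T'(\Phi(x))=\{P^\pm\}$.
\item[(e)] Points $1$ and $2$ are together in $P^+$ and split by $P^-$,
and $\Phi(x_0)_{1,2}=-1/(k-1)$.
\end{itemize}
When $e$ is identically zero, $\Phi$ is a similarity and
$T'\circ\Phi=\Phi\circ T_\Delta$ on all of $\Delta$.
\end{theorem}
\begin{proof}
First let $k=3$. We have seen that $\Phi(\Delta)$ is an exposed face.
Since $\|\Phi(x)\|^2=O(n^2/d)$, some entry of $\Phi(x)$ lies strictly
between $-1/2$ and $1$. This proves (a). Parts (b), (c) and (d) are
Propositions~\ref{prop:data} and~\ref{prop:step}. For (e), let point $1$
be $0\in G$ and let point $2$ be a test $g$ for layer $+$ with
$\pi(g_+)\ne1$. Then $\psi_+(g)=1$ and $\psi_-(g)\ne1$, and
\eqref{eq:table} gives the entry of $\Phi(x_0)$. If $e=0$ then
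\eqref{eq:metric} gives
\[
\|\Phi(x)-\Phi(x')\|^2=\tfrac12n^2\kappa u^2\tau^2\,\|x-x'\|^2.
\]

For $k>3$ we replace $\Phi(x)$ and $P^\pm$ by their lifts. Lifting is a
similarity that preserves (e), and a lift is a partition matrix exactly
when the original matrix is one. We extend the old data vectors by $k-3$
zero coordinates. The $i$th new group consists of $D$ copies of the
$i$th new coordinate vector. Here $D$ is larger than both $n^2$ and
$2\sum_{i,j}M_{i,j}$, where $n$ and $M$ refer to the old points.

Every matrix in $X(F)$ has $J\cdot Z=n^2/3$ in the new coordinates. So
Lemma~\ref{lem:lift} applies to the negative of the new distance matrix,
which gives (b). It also applies to $\tilde Z-J/2$, where $\tilde Z$ is
the lift of $\Phi(x)$, which gives (c) and (d). For (a), apply it with
$C$ equal to a small multiple of a matrix that exposes $\Phi(\Delta)$.
\end{proof}

\section{Lower bounds for clustering}
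\label{sec:lower}

\begin{theorem}\label{thm:main}
Fix $k\ge3$ and consider the method of Section~\ref{sec:method}, with
squared Euclidean distances as weights.
\begin{itemize}
\item[(a)] There is a $\gamma>0$ such that, for infinitely many $n$,
some regular dataset of $n$ binary vectors of dimension $n^{O(1)}$ needs
at least $2^{n^\gamma}$ iterations.
\item[(b)] It is PSPACE-hard to decide whether the output puts points
$1$ and $2$ in the same cluster. The reduction is deterministic and
produces only regular datasets of binary vectors.
\end{itemize}
\end{theorem}
\begin{proof}
Consider a deterministic Turing machine that halts within space $S$ on a
given input. One step of the machine is computed by a circuit of size
$S^{O(1)}$ that acts on configurations. We include in the configuration
one bit that signals acceptance and one that signals rejection. Storing
each bit together with its negation makes the circuit monotone. We add
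gates with one input to divide it into levels, and identify its outputs
with its inputs. This gives a ring circuit that makes one step of the
machine per revolution. The two signal bits serve as $v_+$ and $v_-$.
The circuit halts at a time $t^*\le2^N-3$ with $N=S^{O(1)}$, and its
answer is $+$ exactly when the machine accepts.

Apply Proposition~\ref{prop:machine} and then
Theorem~\ref{thm:universal}. In time $S^{O(1)}$ we obtain a dataset on
which the method generates
\[
\Phi(x_0),\ \Phi(x_1),\ \dots,\ \Phi(x_{t^*}),\ P^\pm,\ P^\pm,\ \dots
\]
Each matrix is the unique solution of its SDP, and the first partition
matrix appears at step $t^*+1$. Points $1$ and $2$ end up together
exactly when the machine accepts. This proves (b). For (a), use a
machine that counts to $2^S$. Then $t^*\ge2^S$ and $n\le S^{O(1)}$.
\end{proof}

All of these iterates are rational matrices of polynomial bit length, so
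the lower bounds are not caused by growth of the numbers. The examples
are highly symmetric, but excluding a set of weight matrices of measure
zero does not remove the slow behavior.

\begin{corollary}
Let $M$ be the weight matrix of a dataset from
Theorem~\ref{thm:main}(a). For every weight matrix in some open
neighborhood of $M$, every run of the method takes at least
$2^{n^\gamma}$ iterations and reaches the same partition as for $M$.
\end{corollary}
\begin{proof}
If a linear objective has a unique maximizer over a compact set, then
all maximizers of nearby objectives are close to it. Let $t_1$ be the
number of iterations for $M$. By induction, for weights close enough to
$M$, every run has $X'_t$ as close as we like to $X_t$ for all
$t\le t_1$. Since $\Qnk$ is finite, $X'_t\notin\Qnk$ for $t<t_1$. Since
$X'_{t_1}$ is close to the partition matrix $X_{t_1}$, we have
$X'_{t_1+1}=X_{t_1}$.
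\end{proof}

This argument gives no useful bound on the size of the neighborhood.
Finally we consider the weight of the output. Here we allow weights that
are not squared distances.

\begin{corollary}
Fix $k\ge3$ and $0<\epsilon<1/2$. Consider regular inputs with
polynomially bounded non-negative integer weights, in which some
partition splits at least a $1-\epsilon$ fraction of the total weight.
It is PSPACE-hard to decide whether the output splits at least a
$1-\epsilon$ fraction or at most an $\epsilon$ fraction. Both cases
occur, so the worst-case approximation ratio of the method is zero.
\end{corollary}
\begin{proof}
Take an instance from Theorem~\ref{thm:main}(b), and increase the weight
of $\{1,2\}$ until it is at least a $1-\epsilon$ fraction of the total.
By Theorem~\ref{thm:universal}(e), the $(1,2)$ entry of $X_0$ is already
as small as possible. So $X_0$ remains the unique solution of the
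relaxation, and the iteration is unchanged. The partition $P^-$ splits
this pair and $P^+$ does not.
\end{proof}

\end{document}
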